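# Sharp convergence rates for consensus over evolutionary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smyrnakis, Freris and Tembine studied agents with values in $[0,1]$ that create and drop links instantaneously according to an evolutionary game. They proved average consensus at mean-square rate at least $\lambda$, the algebraic connectivity of the connected, undirected graph of feasible links. We raise this rate to $(1+\tanh(2ka))\lambda$, where $a$ is the initial average and $k$ is the net benefit of cooperation. The new rate is optimal on every graph, and its prefactor depends only on $k$. We then let links be revised by independent Poisson clocks of finite rate $\mu$. For every history-dependent rule that leaves a revised link active with probability at least $p>0$, we prove exponential decay with a time constant that depends only on $\lambda,\mu,p$. It is optimal up to an absolute factor on every graph if $\mu\ge1$, and on complete graphs for all $\mu$. For the game itself, we determine the exact asymptotic mean-square rate for every $\mu$ and show that its ratio to $\lambda$ is smallest for two agents.

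## I. Introduction

*Evolutionary graphs* model networks whose members choose their own partners. In the model of Smyrnakis, Freris and Tembine [1], two agents keep or create a link with a probability set by the fitness they gain from it, and they average their values over the active links. The main theorem of [1] gives average consensus almost surely (a.s.) and in mean square (m.s.), with m.s. rate at least $\lambda$. Its proof needs all links to be redrawn at every instant. If a link holds its state between revisions, the conditional mean of the Laplacian can be that of a disconnected graph, and the argument gives no rate.

*Consensus* over random networks has explicit rates when the graph is drawn independently at each step [2]–[5]. For networks that react to the state, Touri and Langbort [6] and Hendrickx and Tsitsiklis [7] prove general convergence theorems, which are qualitative. Under Markov switching that ignores the state, second moments solve a linear system indexed by all topologies [8], [9].

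The closest estimates we know for links with memory concern *dynamical percolation*, in which links are refreshed independently at rate $\mu$ and become active with a fixed probability $p$. Hermon and Sousi [10, Thm. 1.6] bound the relaxation time of a random walk in this environment. In our units, their bound is of order $d/(\mu p\lambda)$ on a $d$-regular graph with $\mu\le d$. Zuo and Peres [11] bound the diffusion constant on lattices. These results concern the walk averaged over the environment, which corresponds to the mean of the state, and they require links that ignore the state.

In this paper we strengthen the theorem of [1] in three ways, always for a connected, undirected graph of feasible links.

1. In the model of [1], we obtain the optimal rate with a prefactor independent of the graph (Theorem 1).
2. For a finite revision rate, we prove an m.s. bound with no dependence on size or degree beyond $\lambda$. It covers all history-dependent rules with activation probabilities bounded below, and it tends to the bound of [1] as $\mu\to\infty$ (Theorem 2).
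3. For the game at a finite revision rate, with values in $[0,1]$, we find the exact asymptotic m.s. rate and the best constant in a lower bound proportional to $\lambda$ (Theorem 3).

Sec. II fixes notation and Sec. III describes the models. Sec. IV proves the three theorems. Sec. V gives examples on their sharpness, and Sec. VI lists open questions.

## II. Preliminaries

Vectors are in boldface and $\mathbf 1$ is the all-one vector. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

### A. Graph theory

Let $\mathcal G'=(\mathcal V,\mathcal E')$ be the simple undirected graph of feasible links on $n\ge2$ agents. For a link $\ell=\{i,j\}$, let $\mathbf u_\ell$ have entries $1$ and $-1$ at $i$ and $j$, and zeros elsewhere. A *topology* $\chi\in\{0,1\}^{\mathcal E'}$ marks the active links, and its Laplacian is
$$L(\chi)=\sum_\ell\chi_\ell\mathbf u_\ell\mathbf u_\ell^\top .$$
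We write $\chi^\ell$ for $\chi$ with link $\ell$ switched. Let $L'$ be the Laplacian of $\mathcal G'$, let $\lambda$ be its second smallest eigenvalue, and let $\mathbf v\perp\mathbf 1$ be a corresponding unit eigenvector. For all $\mathbf z$,
$$\mathbf z^\top L'\mathbf z\ge\lambda\Big(\|\mathbf z\|^2-\tfrac1n(\mathbf 1^\top\mathbf z)^2\Big).\tag{1}$$

### B. Consensus

The state obeys
$$\dot{\mathbf x}_t=-L_t\mathbf x_t,\tag{2}$$
where $L_t$ is a Laplacian with link weights in $[0,1]$. We use the following standard facts. The average $a=\mathbf 1^\top\mathbf x_0/n$ is conserved, and $[0,1]^n$ is forward invariant. The *disagreement* $\mathbf e_t=\mathbf x_t-a\mathbf 1$ has nonincreasing norm, and it never vanishes unless $\mathbf e_0=\mathbf 0$.

Trajectories also have bounded length. The proof uses a weighted sum of the sorted values, an idea from [7].

**Lemma 1.** *Let $F(\mathbf x)=\sum_{i<j}|x_i-x_j|$ and $L_t=L(\chi_t)$. For almost every $t$,*
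$$\frac{d}{dt}F(\mathbf x_t)\le-2\sum_{\{i,j\}\text{ active}}|x_{i,t}-x_{j,t}|\le-\|\dot{\mathbf x}_t\|.$$
*In particular, the trajectory has length at most $F(\mathbf x_0)$.*

*Proof.* We have $F(\mathbf x)=\max_r\sum_i(2r_i-n-1)x_i$ over permutations $r$, and any $r$ that ranks the entries in increasing order is a maximizer. At a time when $\mathbf x_t$ and $F(\mathbf x_t)$ are differentiable, the derivative of $F(\mathbf x_t)$ equals that of a maximizing linear form, namely
$$-2\sum_{\{i,j\}\text{ active}}(r_i-r_j)(x_{i,t}-x_{j,t}).$$
Each product is at least $|x_{i,t}-x_{j,t}|$. The second inequality follows from (2) and the triangle inequality. ∎

## III. Problem formulation

The following assumption is in force throughout.

**Assumption 1.** $\mathcal G'$ is connected, so that $\lambda>0$.

### A. Evolutionary game

In [1], an active link $\{i,j\}$ pays agent $i$ the amount $bx_j-cx_i$, where $b>c>0$. Put $k=b-c$. The probabilities of maintaining and of creating the link are both
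$$w_{ij}=\sigma(x_i+x_j),\qquad\sigma(s)=\frac{1+\tanh(ks)}2=\frac1{1+e^{-2ks}}.\tag{3}$$
We call (3) the *game rule*. On $[0,\infty)$ the function $\sigma$ is increasing and concave, with values in $[\frac12,1)$. At consensus, every link has probability
$$p_*=\sigma(2a).$$

### B. Instantaneous revision

Let $W(\mathbf x)$ be the Laplacian of $\mathcal G'$ with weights (3). The analysis in [1] rests on (2) and on the identity
$$\mathbb E[L_t\mid\mathcal F_{t^-}]=W(\mathbf x_t),$$
where $\mathcal F_{t^-}$ records the topologies before time $t$ and the states up to time $t$.

These two relations determine the state. Indeed, put $\mathbf d_s=(L_s-W(\mathbf x_s))\mathbf x_s$. Conditioning on $\mathcal F_{s^-}$ gives $\mathbb E[\mathbf d_r^\top\mathbf d_s]=0$ for $r<s$. Hence $\mathbb E\|\int_0^t\mathbf d_s\,ds\|^2=0$ by Fubini's theorem, and a.s.
$$\dot{\mathbf x}_t=-W(\mathbf x_t)\mathbf x_t.\tag{4}$$
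We therefore take (4) as the instantaneous model. For $\mathbf x_0\in[0,1]^n$ all weights are at least $\frac12$, and (1) yields the estimate of [1]:
$$\|\mathbf e_t\|^2\le e^{-\lambda t}\|\mathbf e_0\|^2.\tag{5}$$

### C. Revision at a finite rate

Give each feasible link an independent Poisson clock of rate $\mu\in(0,\infty)$. When the clock of $\ell$ rings at time $t$, the link is made active with probability $w_{\ell,t}$ and inactive otherwise. The state follows (2) with $L_t=L(\chi_t)$.

A *rule* is any predictable choice of the probabilities $w_{\ell,t}$. It may depend on the whole history, and it may treat creation and maintenance differently. Under the game rule, $(\mathbf x_t,\chi_t)$ is a strong Markov process.

For a function $\Phi(\mathbf x,\chi)$ that is locally Lipschitz in $\mathbf x$, define the *drift*
$$\mathcal D\Phi=\dot\Phi+\sum_\ell q_{\ell,t}\big[\Phi(\mathbf x,\chi^\ell)-\Phi(\mathbf x,\chi)\big].$$
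Here $\dot\Phi$ is the time derivative between switches. The switching rate $q_{\ell,t}$ is $\mu w_{\ell,t}$ for an inactive link and $\mu(1-w_{\ell,t})$ for an active one. The process $\Phi(\mathbf x_t,\chi_t)-\int_0^t\mathcal D\Phi\,ds$ is a martingale. In particular, $e^{\rho t}\Phi$ is a supermartingale for as long as $\mathcal D\Phi\le-\rho\Phi$.

Under the *constant rule* $w\equiv p\in(0,1)$, the topology is itself a Markov chain. Its generator $Q$ is self-adjoint with respect to the product Bernoulli$(p)$ law $\pi$. For a vector- or matrix-valued function $\varphi$ of the topology,
$$-\langle\varphi,Q\varphi\rangle_\pi=\mu p(1-p)\sum_\ell\mathbb E_\pi\|\partial_\ell\varphi\|^2,\tag{6}$$
where $\partial_\ell\varphi$ is the value of $\varphi$ with $\ell$ active minus its value with $\ell$ inactive.

## IV. Convergence analysis

### A. The optimal rate for instantaneous revision

Linearization at consensus suggests the rate $2p_*\lambda$. In a large network, however, some agents can stay below the average for a long time, and their links have weights below $p_*$. We compensate by giving these agents more weight in the Lyapunov function. The Cauchy–Schwarz step in (8) is the one behind the Stroock–Varopoulos inequality [12].

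**Theorem 1 (Instantaneous revision).** *For every $\mathbf x_0\in[0,1]^n$, the solution of (4) satisfies*
$$\|\mathbf e_t\|^2\le e^{2k(k+4)}\,e^{-(1+\tanh(2ka))\lambda t}\,\|\mathbf e_0\|^2,\qquad t\ge0.$$
*On every graph and for every $a\in(0,1)$, no bound $\|\mathbf e_t\|^2\le Ce^{-\rho t}\|\mathbf e_0\|^2$ with a larger rate $\rho$ holds for all $\mathbf x_0\in[0,1]^n$ of average $a$.*

*Proof.* Note that $1+\tanh(2ka)=2p_*$. Define
$$f(s)=\begin{cases}s,&s\ge0,\\(1-e^{-4ks})/(4k),&s<0,\end{cases}\qquad g=ff'.$$
Then $g'=1$ for $s\ge0$, and $g'=(f')^2(2-e^{4ks})>0$ for $s<0$. We claim that
$$p_*f'(s)^2\le\sigma(2a+2s)\,g'(s),\qquad s\ge-a.\tag{7}$$
For $s\ge0$ this holds because $\sigma$ is increasing. For $-a\le s<0$, put $z=e^{4ks}$ and $z_0=e^{-4ka}$, so that $z_0\le z<1$. Then (7) reads $1+z_0/z\le(1+z_0)(2-z)$. The right side minus the left side is $(1-z)(1+z_0-z_0/z)\ge0$, which proves the claim.

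Let $-a\le s_1<s_2$. The Cauchy–Schwarz inequality and (7), followed by the concavity of $\sigma$, give
$$\begin{aligned}p_*\big(f(s_2)-f(s_1)\big)^2&\le\big(g(s_2)-g(s_1)\big)\int_{s_1}^{s_2}\sigma(2a+2s)\,ds\\&\le\big(g(s_2)-g(s_1)\big)(s_2-s_1)\,\sigma(2a+s_1+s_2).\end{aligned}\tag{8}$$
Set $U=\sum_if(e_i)^2$. By (4), (8) and (1),
$$\begin{aligned}\dot U&=-2\sum_{\{i,j\}\in\mathcal E'}\sigma(x_i+x_j)(e_i-e_j)\big(g(e_i)-g(e_j)\big)\\&\le-2p_*\lambda\Big(U-\frac1n\Big(\sum_if(e_i)\Big)^2\Big).\end{aligned}$$

It remains to control the last term. Comparing power series shows that $e^y-1-y\le\frac y2(e^y-1)$ for $y\ge0$. Hence $|f(s)-s|\le2k|s||f(s)|$. Since $\sum_ie_i=0$,
$$\frac1n\Big(\sum_if(e_i)\Big)^2\le\frac{4k^2}{n}\|\mathbf e_t\|^2U\le k^2e^{-\lambda t}U,$$
where we used (5) and $\|\mathbf e_0\|^2\le n/4$. Therefore $\dot U\le-2p_*\lambda(1-k^2e^{-\lambda t})U$, and
$$U_t\le e^{2k^2}e^{-2p_*\lambda t}U_0.$$
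The stated bound follows because $|s|\le|f(s)|\le e^{4k}|s|$ on $[-1,1]$.

For optimality, take $\mathbf x_0=a\mathbf 1+\varepsilon\mathbf v$. As $\varepsilon\to0$, we have $W(\mathbf x_t)\to p_*L'$ uniformly in $t$, so $\mathbf e_t/\varepsilon\to e^{-p_*\lambda t}\mathbf v$ for each $t$. A bound with constants $C,\rho$ thus forces $e^{-2p_*\lambda t}\le Ce^{-\rho t}$ for all $t$, whence $\rho\le2p_*\lambda$. ∎

### B. A bound for all history-dependent rules

At a finite revision rate, $\|\mathbf e\|^2$ can have zero drift away from consensus. We use a Lyapunov function that decreases as soon as a useful link appears, before any averaging takes place over it. It is a perturbed Lyapunov function in the sense of Kushner [13]. Following a resolvent through rank-one updates is familiar from spectral sparsification [14].

**Lemma 2 (Drift of the resolvent).** *Suppose that $w_{\ell,t}\ge p>0$ for all $\ell,t$, and let $0<h\le2/(\mu+4)$. Put*
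$$\Phi=\mathbf e^\top\big(I+hL(\chi)\big)^{-1}\mathbf e,\qquad\eta=\frac{\mu ph}{1+2h},\qquad\tau=\frac1{\eta\lambda}+\frac h2.$$
*Then $\mathcal D\Phi\le-\|\mathbf e\|^2/\tau$.*

*Proof.* Write $L=L(\chi)$, $R=(I+hL)^{-1}$ and $\mathbf y=R\mathbf e$. Then $\mathbf y\perp\mathbf 1$, and between switches
$$\dot\Phi=-2\mathbf y^\top L(I+hL)\mathbf y=-2\sum_{\ell\text{ active}}(\mathbf u_\ell^\top\mathbf y)^2-2h\|L\mathbf y\|^2.$$

Let $r_\ell=\mathbf u_\ell^\top R\mathbf u_\ell$. If $\ell$ is inactive, we use $r_\ell\le2$. By the Sherman–Morrison formula, creating $\ell$ changes $\Phi$ by
$$-\frac{h(\mathbf u_\ell^\top\mathbf y)^2}{1+hr_\ell}\le-\frac h{1+2h}(\mathbf u_\ell^\top\mathbf y)^2.$$
If $\ell$ is active, then $R\preceq(I+h\mathbf u_\ell\mathbf u_\ell^\top)^{-1}$, so $r_\ell\le2/(1+2h)$. Dropping $\ell$ changes $\Phi$ by
$$\frac{h(\mathbf u_\ell^\top\mathbf y)^2}{1-hr_\ell}\le h(1+2h)(\mathbf u_\ell^\top\mathbf y)^2.$$

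Links are created at rate at least $\mu p$ and dropped at rate at most $\mu(1-p)$. Moreover,
$$\eta+\mu(1-p)h(1+2h)\le\mu h(1+2h)\le\frac{2\mu(\mu+8)}{(\mu+4)^2}\le2.$$
Thus every feasible link, active or not, contributes at most $-\eta(\mathbf u_\ell^\top\mathbf y)^2$ to the drift. By (1),
$$\mathcal D\Phi\le-\eta\lambda\|\mathbf y\|^2-2h\|L\mathbf y\|^2.$$
Finally, $\mathbf e=\mathbf y+hL\mathbf y$, so the Cauchy–Schwarz inequality gives
$$\|\mathbf e\|^2\le\big(\|\mathbf y\|+h\|L\mathbf y\|\big)^2\le\tau\big(\eta\lambda\|\mathbf y\|^2+2h\|L\mathbf y\|^2\big).\qquad∎$$

**Theorem 2 (Arbitrary rules).** *Let $0<\mu<\infty$, and consider any rule with $w_{\ell,t}\ge p>0$ for all $\ell,t$. Put*
$$T=\frac1{2p\lambda}+\frac4{\mu p\lambda}+\sqrt{\frac2{\mu p\lambda}}.$$
*For every $\mathbf x_0\in\mathbb R^n$, every initial topology and every $t\ge0$,*
$$\mathbb E\|\mathbf e_t\|^2\le\Big(1+\min\Big\{1,\frac{2p\lambda}\mu\Big\}\Big)e^{-t/T}\|\mathbf e_0\|^2.\tag{9}$$
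*Moreover, $\limsup_{t\to\infty}t^{-1}\log\|\mathbf e_t\|^2\le-1/T$ a.s.*

*Proof.* Apply Lemma 2 with
$$h=\min\Big\{\frac2{\mu+4},\sqrt{\frac2{\mu p\lambda}}\Big\},$$
and let $V(t)=\mathbb E\|\mathbf e_t\|^2$. Since $\Phi\le\|\mathbf e\|^2$, the lemma gives $\mathbb E\Phi_t\le e^{-t/\tau}V(0)$. We also have $(I+hL)^{-1}\succeq I-hL$ and $\dot V=-2\mathbb E[\mathbf e_t^\top L_t\mathbf e_t]$. Hence
$$V+\tfrac h2\dot V\le e^{-t/\tau}V(0).$$
Multiplying by $e^{2t/h}$ and integrating yields
$$V(t)\le\frac{\tau}{\tau-h/2}\,e^{-t/\tau}V(0)=\Big(1+\frac{h\eta\lambda}2\Big)e^{-t/\tau}V(0).$$
Here $h\eta\lambda/2\le\mu p\lambda h^2/2\le\min\{1,2p\lambda/\mu\}$. Also,
$$\tau=\frac2{\mu p\lambda}+\frac1{\mu p\lambda h}+\frac h2\le\frac2{\mu p\lambda}+\frac{\mu+4}{2\mu p\lambda}+\frac2{\sqrt{2\mu p\lambda}}=T.$$
This proves (9). The a.s. bound follows from Markov's inequality and the Borel–Cantelli lemma at integer times, together with the monotonicity of $\|\mathbf e_t\|$. ∎

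**Remark 1.** The game rule on $[0,1]^n$ satisfies the hypothesis with $p=\frac12$. As $\mu\to\infty$, the right side of (9) then tends to that of (5).

### C. The exact rate of the game at a finite revision rate

We first study the constant rule $w\equiv p\in(0,1)$. Consider functions $P$ that assign to each topology a symmetric matrix with $P(\chi)\mathbf 1=\mathbf 0$, with inner product $\langle P,\tilde P\rangle_\pi=\mathbb E_\pi\operatorname{tr}(P\tilde P)$. The usual second-moment operator of a Markov jump linear system [8] is
$$(HP)(\chi)=L(\chi)P(\chi)+P(\chi)L(\chi)-(QP)(\chi).$$
It is self-adjoint. Let $\gamma(p)$ be its smallest eigenvalue, and define
$$\kappa(p)=\frac{\mu+4-\sqrt{(\mu+4)^2-16\mu p}}4.$$

**Lemma 3.** *Let $0<p<1$.*

*(i) We have $\kappa(p)\lambda\le\gamma(p)\le2p\lambda$, with equality on the left if $n=2$. Also $\frac{2\mu p}{\mu+4}\le\kappa(p)\le\frac{\mu p}2$.*

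*(ii) The eigenvalue $\gamma(p)$ has an eigenfunction $P$ such that every $P(\chi)$ is positive definite on $\mathbf 1^\perp$.*

*Proof.* By (6),
$$\langle P,HP\rangle_\pi=\sum_\ell\mathbb E_\pi\Big[\mu p(1-p)\|\partial_\ell P\|^2+2\chi_\ell\|P\mathbf u_\ell\|^2\Big].\tag{10}$$

(i) The matrix
$$\begin{pmatrix}\mu p&-\mu p\\-\mu(1-p)&\mu(1-p)+4\end{pmatrix}$$
is self-adjoint for the weights $(1-p,p)$. It has trace $\mu+4$ and determinant $4\mu p$, so its smaller eigenvalue is $2\kappa$. Thus $2\kappa$ is the best constant in
$$\mu p(1-p)(z_1-z_0)^2+4pz_1^2\ge2\kappa\big((1-p)z_0^2+pz_1^2\big).\tag{11}$$
Taking $(z_0,z_1)=(1,0)$ gives $\kappa\le\mu p/2$. The smaller eigenvalue is at least the determinant divided by the trace, which gives the lower bound on $\kappa$.

In (10), use $\|\partial_\ell P\|^2\ge\frac12\|(\partial_\ell P)\mathbf u_\ell\|^2$. Then condition on the links other than $\ell$ and apply (11) to each coordinate of $P\mathbf u_\ell$. Summing over $\ell$ gives
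$$\langle P,HP\rangle_\pi\ge\kappa\sum_\ell\mathbb E_\pi\|P\mathbf u_\ell\|^2=\kappa\,\mathbb E_\pi\operatorname{tr}(PL'P)\ge\kappa\lambda\langle P,P\rangle_\pi.\tag{12}$$
For $n=2$, each $P(\chi)$ is a multiple of $\mathbf u_\ell\mathbf u_\ell^\top$, and an optimizer of (11) gives equality throughout. The constant function $P=\mathbf v\mathbf v^\top$ gives $\gamma\le2p\lambda$.

(ii) For symmetric matrices $A,B$, expanding in eigenbases gives $\operatorname{tr}(AB)\le\operatorname{tr}(|A||B|)$, where $|A|=(A^2)^{1/2}$. Hence $\||A|-|B|\|\le\|A-B\|$. Replacing each $P(\chi)$ by $|P(\chi)|$ therefore preserves the norm and does not increase (10). So there is a nonzero eigenfunction for $\gamma$ with all $P(\chi)\succeq0$.

Suppose that $P(\chi)\mathbf z=\mathbf 0$ with $\mathbf z\perp\mathbf 1$. The eigenvalue equation gives $\sum_\ell q_\ell\,\mathbf z^\top P(\chi^\ell)\mathbf z=0$. All rates are positive, so $P(\chi^\ell)\mathbf z=\mathbf 0$ for every $\ell$. Thus all the matrices $P(\chi)$ have the same kernel $\mathcal N$ in $\mathbf 1^\perp$.

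Applying $HP=\gamma P$ to $\mathbf z\in\mathcal N$ now gives $L(\chi)\mathbf z\in\mathcal N$ for all $\chi$. In particular, $(\mathbf u_\ell^\top\mathbf z)\mathbf u_\ell\in\mathcal N$ for all $\ell$. If $\mathcal N\ne\{\mathbf 0\}$, it therefore contains some $\mathbf u_\ell$. It then contains the vector of every link adjacent to $\ell$, and by connectivity the vectors of all links. These span $\mathbf 1^\perp$, so $P=0$, a contradiction. ∎

The m.s. error also receives contributions from rare runs in which the network stays split into groups. Let $\mathcal R$ be the closure of the set of states reachable from $\mathbf x_0$ under (2) with finitely many changes of topology. For $\mathbf y\in\mathcal R$, let $\mathcal C(\mathbf y)$ be the set of links $\{i,j\}$ with $y_i\ne y_j$, and put
$$\beta(\mathbf y)=\mu\sum_{\{i,j\}\in\mathcal C(\mathbf y)}\sigma(y_i+y_j),\qquad\beta_*=\inf_{\mathbf y\in\mathcal R\setminus\{a\mathbf 1\}}\beta(\mathbf y).$$

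**Theorem 3 (Exact rate).** *Let $0<\mu<\infty$ and use the game rule. For every nonconstant $\mathbf x_0\in[0,1]^n$ and every initial topology, the limit*
$$\Gamma=-\lim_{t\to\infty}\frac1t\log\mathbb E\|\mathbf e_t\|^2$$
*exists and equals $\min\{\gamma(p_*),\beta_*\}$. It satisfies*
$$\frac{\mu+4-\sqrt{(\mu+4)^2-16\mu p_*}}4\,\lambda\;\le\;\Gamma\;\le\;2p_*\lambda,\tag{13}$$
*with equality on the left when $n=2$. If $\mu\ge4$, then $\Gamma=\gamma(p_*)$.*

*Proof.* Write $\gamma=\gamma(p_*)$.

*Step 1: a lower bound on $\beta_*$.* Let $\mathbf y\in\mathcal R\setminus\{a\mathbf 1\}$, and suppose that $n\ge3$. Apply (1) to the indicator of the set of agents at which $\mathbf y$ is largest. At least $\lambda(n-1)/n\ge2\lambda/3$ links leave this set. Each of them belongs to $\mathcal C(\mathbf y)$ and has $y_i+y_j\ge a$. By concavity,
$$\sigma(a)\ge\tfrac12\big(\tfrac12+p_*\big)\ge\tfrac34p_*.$$
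Hence
$$\beta_*\ge\mu p_*\lambda/2.\tag{14}$$
For $n=2$ we have $y_1+y_2=2a$ and $\lambda=2$, so (14) holds as well. By (14) and Lemma 3(i), all claims follow once we prove the formula for $\Gamma$.

*Step 2: behavior near consensus.* Take $P$ from Lemma 3(ii) with $p=p_*$, and put $Z=\mathbf e^\top P(\chi)\mathbf e$. Then $Z$ lies between two positive multiples of $\|\mathbf e\|^2$. Under the constant rule $p_*$, its drift would be $-\gamma Z$. The actual switching rates differ from those of the constant rule by $O(\|\mathbf e\|)$.

Consequently, for each $\varepsilon>0$ there is $\delta>0$ such that $|\mathcal DZ+\gamma Z|\le\varepsilon Z$ on $\mathcal B=\{\mathbf x\in\mathcal R:\|\mathbf x-a\mathbf 1\|\le\delta\}$. This set is forward invariant. So there is a constant $C_0\geq 1$ such that, from any state in $\mathcal B$ and any topology,
$$C_0^{-1}e^{-(\gamma+\varepsilon)t}\|\mathbf e_0\|^2\le\mathbb E\|\mathbf e_t\|^2\le C_0e^{-(\gamma-\varepsilon)t}\|\mathbf e_0\|^2.\tag{15}$$

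*Step 3: the decay is no faster than claimed.* All switching rates lie between two positive constants. Hence any finite list of switches occurs with positive probability in prescribed disjoint time windows, with no other switch. Any topology can be changed into any other in an arbitrarily short time, and the state depends continuously on the switching times. It follows that for every open set meeting $\mathcal R$ there is a time $s$ at which, with positive probability, $\mathbf x_s$ lies in that set and no link is active.

Since $a\mathbf 1\in\mathcal R$ and $\mathbf e_s\ne\mathbf 0$, the Markov property and (15) give $\mathbb E\|\mathbf e_{s+t}\|^2\ge c_1e^{-(\gamma+\varepsilon)t}$ for some $s$ and some $c_1>0$.

Next fix $\mathbf y\in\mathcal R\setminus\{a\mathbf 1\}$. Choose an open ball centered at $\mathbf y$, at positive distance from $a\mathbf 1$, on which $\mu\sum_{\ell\in\mathcal C(\mathbf y)}w_\ell\le\beta(\mathbf y)+\varepsilon$. With positive probability, the state is in this ball at some fixed time with no link active. While all links of $\mathcal C(\mathbf y)$ stay inactive, we have $L_t\mathbf y=\mathbf 0$. So $\|\mathbf x_t-\mathbf y\|$ does not increase and the state stays in the ball. This lasts for a further time $t$ with conditional probability at least $e^{-(\beta(\mathbf y)+\varepsilon)t}$.

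As $\varepsilon$ and $\mathbf y$ are arbitrary,
$$\limsup_{t\to\infty}\Big(-\frac1t\log\mathbb E\|\mathbf e_t\|^2\Big)\le\min\{\gamma,\beta_*\}.$$

*Step 4: the decay is no slower than claimed.* Fix $0<\rho<\min\{\gamma,\beta_*\}$, and take $\delta$ and $\mathcal B$ from Step 2 with $\varepsilon=\gamma-\rho$. Let $S$ be the entrance time into $\mathcal B$. We show that $\mathbb Ee^{\rho S}<\infty$.

The set $\mathcal K=\{\mathbf y\in\mathcal R:\|\mathbf y-a\mathbf 1\|\ge\delta\}$ is compact. For each $\mathbf y\in\mathcal K$, choose $\theta\in(0,1)$, $d>0$ and an open ball $O_{\mathbf y}$ around $\mathbf y$ on which
$$(1-\theta)\mu\sum_{\ell\in\mathcal C(\mathbf y)}w_\ell\ge\rho,\qquad|x_i-x_j|\ge d\ \text{ for all }\{i,j\}\in\mathcal C(\mathbf y).$$
Let $N$ be the number of active links in $\mathcal C(\mathbf y)$, and put
$$\Psi=\theta^Ne^{MF(\mathbf x)},\qquad M=\frac{\rho+\mu/\theta}{2d}.$$

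Suppose that the state is in $O_{\mathbf y}$. If $N=0$, link creation and the monotonicity of $F$ give $\mathcal D\Psi\le-\rho\Psi$. If $N\ge1$, Lemma 1 gives
$$\mathcal D\Psi\le N(\mu/\theta-2Md)\Psi\le-\rho\Psi.$$
On $[0,1]^n$, the function $\Psi$ lies between two positive constants. By optional stopping, the exit time $S'$ from $O_{\mathbf y}$ satisfies $\mathbb Ee^{\rho S'}\le C_{\mathbf y}$, uniformly over starting states in $O_{\mathbf y}\cap\mathcal R$ and over topologies.

Cover $\mathcal K$ by finitely many of these balls. There is $r>0$ such that every closed ball of radius $r$ centered in $\mathcal K$ lies in one of them. Hence, from any state in $\mathcal K$, the time $S''$ needed to move a distance $r$ satisfies $\mathbb Ee^{\rho S''}\le C_1$, for a single constant $C_1\ge1$.

Follow the trajectory through successive moves of distance $r$, and stop when a move would begin in $\mathcal B$. By Lemma 1, at most $F(\mathbf x_0)/r$ moves can be completed. The strong Markov property gives
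$$\mathbb Ee^{\rho S}\le C_1^{1+F(\mathbf x_0)/r}<\infty.$$
Now apply (15) at time $S$ on the event $\{S\le t\}$, and use $\|\mathbf e_t\|\le\|\mathbf e_0\|$ on its complement. This yields
$$\mathbb E\|\mathbf e_t\|^2\le C_0\|\mathbf e_0\|^2e^{-\rho t}\,\mathbb Ee^{\rho S}.$$
Letting $\rho\uparrow\min\{\gamma,\beta_*\}$ completes the proof. ∎

**Corollary 1.** *Fix $\mu$, $k$ and $a\in(0,1)$ in Theorem 3. The bound $\Gamma\ge\lambda$ of [1] holds on all connected graphs if and only if $\mu\tanh(2ka)\ge2$.*

*Proof.* By (13) and its equality case, the bound holds on all graphs exactly when $\kappa(p_*)\ge1$. The number $2\kappa(p_*)$ is the smaller root of $z^2-(\mu+4)z+4\mu p_*$, and the larger root exceeds $2$. So the condition is that this polynomial be nonnegative at $z=2$, that is, $\mu(2p_*-1)\ge2$. ∎

**Remark 2.** As $\mu\to\infty$, the lower bound in (13) tends to the rate $2p_*\lambda$ of Theorem 1. As $\mu\to0$, it is asymptotic to $\mu p_*\lambda/2$. This is the bound of Aldous and Lanoue [5] for pairwise averaging at rate $\mu p_*$ per link.

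## V. Examples

### A. Sharpness of Theorem 2

Use the constant rule $w\equiv p$. Call $t$ a *quartering time* if $\mathbb E\|\mathbf e_t\|^2\le\frac14\|\mathbf e_0\|^2$ for all initial states and topologies. By (9), $T\log8$ is a quartering time.

**Proposition 1.** *There is an absolute constant $c_0>0$ such that every quartering time is at least $c_0T$ in each of the following cases:*

*(a) $\mathcal G'$ is any connected graph and $\mu\ge1$;*

*(b) $\mathcal G'$ is complete and $\mu>0$;*

*(c) $\mathcal G'$ is a path with $n\ge7$, $p\le\frac12$ and $\mu>0$.*

*Proof.* Let $t$ be a quartering time. On any graph, start with $\mathbf e_0=\mathbf v$ and no active link. Completing the square gives
$$\frac d{ds}\|\mathbf e_s-\mathbf v\|^2=-2(\mathbf e_s-\mathbf v)^\top L_s\mathbf e_s\le\tfrac12\mathbf v^\top L_s\mathbf v.$$
Here $\mathbb EL_s=p(1-e^{-\mu s})L'$. Together with the triangle inequality in $L^2$, this gives
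$$\tfrac14\le\mathbb E\|\mathbf e_t-\mathbf v\|^2\le\tfrac12p\lambda\min\{t,\mu t^2/2\}.\tag{16}$$
Thus $t\ge1/(2p\lambda)$ and $t\ge1/\sqrt{\mu p\lambda}$. This proves (a). For (b) and (c), it remains to bound $\mu p\lambda t$ from below.

(b) Here $\lambda=n$. Start with no active link, and let $\mathbf x_0$ be the indicator of one agent. The state does not move while this agent is isolated. Hence $e^{-\mu p(n-1)t}\le\frac14$, so $\mu p\lambda t\ge\log4$.

(c) We use a cluster-barycenter test function, as is also done in [11]. Let $z_i=i-(n+1)/2$. Obtain $\boldsymbol\psi(\chi)$ by averaging $\mathbf z$ over each component of $\chi$, so that $L(\chi)\boldsymbol\psi(\chi)=\mathbf 0$. Start from $\chi_0\sim\pi$ and $\mathbf e_0=\boldsymbol\psi(\chi_0)$. The quartering property extends to this random start by conditioning.

The operator $H_1\varphi=L(\chi)\varphi-Q\varphi$ on vector-valued functions is self-adjoint. The process $(e^{-(t-s)H_1}\boldsymbol\psi)(\chi_s)^\top\mathbf e_s$ has zero drift. Therefore, by Jensen's inequality,
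$$\mathbb E[\boldsymbol\psi(\chi_t)^\top\mathbf e_t]=\langle\boldsymbol\psi,e^{-tH_1}\boldsymbol\psi\rangle_\pi\ge e^{-\nu t}\langle\boldsymbol\psi,\boldsymbol\psi\rangle_\pi,\qquad\nu=\frac{-\langle\boldsymbol\psi,Q\boldsymbol\psi\rangle_\pi}{\langle\boldsymbol\psi,\boldsymbol\psi\rangle_\pi}.$$
The Cauchy–Schwarz inequality then gives $e^{-\nu t}\le\frac12$.

Joining adjacent components of sizes $s_1,s_2$ changes $\boldsymbol\psi$ by a vector of squared norm $s_1s_2(s_1+s_2)/4$. The two sizes are independent. As $p\le\frac12$, each has mean at most $2$ and second moment at most $6$. By (6), the numerator of $\nu$ is at most $6\mu pn$.

The difference $z_i-\psi_i$ is half the difference between the numbers of agents to the left and to the right of $i$ in its component. Each of these numbers has second moment at most $3$. Since averaging is an orthogonal projection,
$$\langle\boldsymbol\psi,\boldsymbol\psi\rangle_\pi\ge\frac{n(n^2-1)}{12}-\frac{3n}2\ge\frac{n^3}{24}.$$
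Finally, $\lambda=4\sin^2(\frac{\pi}{2n})\ge4/n^2$. Hence $\nu\le36\mu p\lambda$, and $\mu p\lambda t\ge(\log2)/36$. ∎

**Remark 3.** The computation (16) applies to the game rule if $p$ is replaced by $1$ and $\mathbf v$ is scaled down. On complete graphs, it shows that quartering the error takes time at least $1/\sqrt{\mu n}$, whereas $\lambda=n$. So at a finite $\mu$, the rate in (13) cannot hold for all $t$ with a prefactor independent of the graph.

### B. Linearization can give the wrong rate

The term $\beta_*$ in Theorem 3 cannot be omitted. Join one agent by a single link $\ell$ to a clique of $n-1$ agents. Give this agent the value $0$ and all others the value $1$. Then $\beta_*\le\mu\sigma(1)$, while $p_*\to\sigma(2)$ as $n\to\infty$.

This graph has $\lambda=1$ and $(\mathbf u_\ell^\top\mathbf v)^2=(n-2)/(n-1)$. Its other nonzero Laplacian eigenvalues are at least $n-1$. Fix $\mu$. By (12) and $\gamma(p_*)\le2$, a normalized eigenfunction for $\gamma(p_*)$ is within $O(n^{-1/2})$ of a function of the form $z(\chi)\mathbf v\mathbf v^\top$.

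Keep only the term of $\ell$ in (10). Up to $o(1)$, it is the form on the left of (11) with $2$ in place of $4$, whose smallest eigenvalue is at least $2\mu p_*/(\mu+2)$. Thus
$$\liminf_{n\to\infty}\gamma(p_*)\ge\frac{2\mu\sigma(2)}{\mu+2}.$$
For small $\mu$ this exceeds $\mu\sigma(1)$. For such $\mu$ and large $n$, we obtain $\Gamma=\beta_*<\gamma(p_*)$.

## VI. Conclusions and future work

We obtained the optimal convergence rate for the model of [1], with a prefactor independent of the graph. For finite revision rates, we gave a degree-free bound for all rules with activation probabilities bounded below, and the exact asymptotic m.s. rate for the game rule.

Two questions remain. When $\lambda$ is large and $\mu,p$ are fixed, Theorem 2 gives a rate of order $\sqrt\lambda$, which is the correct order for a bound with a uniform prefactor. We do not know whether every rule covered by that theorem has an asymptotic rate of order $\lambda$, as the game rule does. Our proofs also use the symmetry of the Laplacian, so directed graphs need other methods.

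## References

[1] M. Smyrnakis, N. M. Freris and H. Tembine, "Consensus over evolutionary graphs," arXiv:1803.02564, 2018.

[2] Y. Hatano and M. Mesbahi, "Agreement over random networks," *IEEE Trans. Automatic Control*, vol. 50, 2005.

[3] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, vol. 52, 2006.

[4] S. Kar and J. M. F. Moura, "Sensor networks with random links: Topology design for distributed consensus," arXiv:0704.0954, 2007.

[5] D. Aldous and D. Lanoue, "A lecture on the averaging process," *Probability Surveys*, vol. 9, 2012.

[6] B. Touri and C. Langbort, "On endogenous random consensus and averaging dynamics," arXiv:1401.3217, 2014.

[7] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[8] O. L. V. Costa, M. D. Fragoso and M. G. Todorov, *Continuous-Time Markov Jump Linear Systems*. Springer, 2013.

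[9] S. H. Cen, V. Srivastava and N. E. Leonard, "Robustness and centrality in Markov-switching networks," arXiv:2606.25888, 2026.

[10] J. Hermon and P. Sousi, "A comparison principle for random walk on dynamical percolation," *Annals of Probability*, vol. 48, pp. 2952–2987, 2020.

[11] J. Zuo and Y. Peres, "Sharp diffusivity bounds for random walk on dynamical percolation in high dimensions," arXiv:2612.47879.

[12] N. Th. Varopoulos, "Hardy–Littlewood theory for semigroups," *J. Functional Analysis*, vol. 63, 1985.

[13] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[14] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Computing*, vol. 41, 2012.
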